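# From Class Weights to Arbitrary F-measure Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The F-measure is commonly optimized by retraining a linear classifier with different class weights. We ask which paths of hyperplanes, and which curves of F-measure values, such a sweep can produce. We answer this for every non-increasing convex loss. With the exponential loss, retraining only moves the threshold. With an exponential times a periodic function, the slope is periodic in the logarithm of the weight ratio. These are the only constraints: with any other loss, extra features and a vanishing fraction of extra examples make the hyperplane follow any prescribed continuous path. For Lipschitz losses, we also characterize the reachable paths in each fixed dimension: they are those whose normal vector stays in a hemisphere. Finally, on almost separable data, the F-measure of logistic regression with one feature, or of a linear SVM with two, can follow any continuous curve.

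## 1 Introduction

A standard way to obtain a good F-measure is to train several cost-sensitive classifiers and keep the best one. The costs depend on one parameter $t$, which can be chosen on a grid (Parambath et al., 2014) or by bisection (Narasimhan et al., 2015). Bascol et al. (2019) draw the trained models in the $(t,F)$ plane and use each of them to exclude a cone from the search. They also report that retraining does better than moving the threshold of one model. Their theory concerns minimizers of the weighted 0/1 error, up to an unknown sub-optimality $\varepsilon_1$, while their experiments minimize convex losses. This raises a question: *what can a convex learner do as the class weights vary?*

Earlier answers fall into two groups. The first identifies cases where weighting changes at most the threshold. These include:

- the Bayes rule and consistent learners (Elkan, 2001; Sakho et al., 2026);
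- well-specified logistic models (Prentice and Pyke, 1979);
- the exponential loss (see Ertekin and Rudin, 2011).

The second group shows that the slope can change. This happens in misspecified logistic regression (Xie and Manski, 1989), where Fithian and Hastie (2014) exhibit a coefficient that changes sign. Bach et al. (2006) follow the SVM along the path of costs to improve its ROC curve. Owen (2007) and, for a large family of losses, Glasserman and Li (2021) determine the limit of the slope under infinite imbalance. To our knowledge, the set of possible paths has not been determined for the logistic or the hinge loss.

Other work designs data that force one target model (Liu and Zhu, 2016), or regularization paths with exponentially many pieces (Gärtner et al., 2012; Mairal and Yu, 2012). Here a single dataset must produce a prescribed model at every weight. Our contributions are the following:

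- we characterize the reachable paths for every non-increasing convex loss, with no smoothness assumption (Proposition 4);
- for every Lipschitz loss, we characterize them in each fixed dimension (Proposition 5);
- we deduce exactly which curves the F-measure can follow after threshold tuning (Corollary 1);
- without threshold tuning, we show that logistic regression and the SVM can follow every continuous curve (Proposition 6), so that adaptive search cannot beat a grid by more than a constant factor in the worst case (Corollary 2).

Section 2 treats general losses and Section 3 gives the geometric picture in fixed dimension. Section 4 is devoted to logistic regression and the SVM, and Section 5 concludes.

## 2 Reachable Paths

### 2.1 Notations

A *dataset* is a finite family of points $x_i\in\mathbb R^d$ with labels $y_i=\pm1$ and masses $m_i>0$. Section 4.2 converts masses into ordinary samples. We write $P$ and $N$ for the masses of the two classes, so that

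$$F_\beta=\frac{(1+\beta^2)\,TP}{\beta^2P+TP+FP}.$$

The costs used by Bascol et al. (2019) are $\boldsymbol a(t)=(1+\beta^2-t,\,t)$. Only their ratio $\lambda=t/(1+\beta^2-t)$ matters here. It ranges over a fixed compact interval $J\subset(0,\infty)$.

A *loss* is a convex non-increasing function $\varphi:\mathbb R\to\mathbb R$ with $\inf\varphi=0<\varphi(0)$. We set $z_0=\sup\{z:\varphi(z)>0\}\in(0,\infty]$. The loss is strictly decreasing on $(-\infty,z_0)$ and tends to $+\infty$ at $-\infty$.

A *model* at $\lambda$ is a minimizer $(w,b)$ of

$$R_\lambda(w,b)=\sum_{y_i=1}m_i\,\varphi(\langle w,x_i\rangle+b)+\lambda\sum_{y_i=-1}m_i\,\varphi(-\langle w,x_i\rangle-b).$$

We call $w$ its *slope* and $\langle w,x\rangle+b$ its *score* at $x$. Its F-measure on the dataset is $F$, and $F^T$ is the best F-measure obtained by changing $b$.

When we say that *all models* have a property, we mean that for each $\lambda\in J$ the risk is coercive and all its minimizers have that property. No result relies on tie-breaking. Recall that a finite convex function is coercive exactly when its set of minimizers is non-empty and bounded.

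### 2.2 Invariance and stability properties

**Definition 1.** *Let $\Gamma$ be the set of $q\in\mathbb R$ such that $\varphi(\cdot+q)$ is a constant multiple of $\varphi$, and let*
$$\Lambda=\{(\varphi(0)/\varphi(q))^2:q\in\Gamma\}.$$
*A function $p$ on $J$ is* invariant *if $p(\lambda)=p(\lambda')$ whenever $\lambda'/\lambda\in\Lambda$.*

Since $\Gamma$ is a closed subgroup of $\mathbb R$, there are three cases.

- If $\Gamma=\mathbb R$, then $\varphi(z)=ce^{-az}$, and the invariant functions are the constants.
- If $\Gamma$ is infinite cyclic, as for $\varphi(z)=e^{-z}(10+\sin z)$, invariance means periodicity in $\log\lambda$.
- If $\Gamma=\{0\}$, every function is invariant. This covers the logistic, hinge and squared hinge losses, because $\Gamma\ne\{0\}$ forces exponential growth at $-\infty$.

The next statement extends the known property of the exponential loss.

**Proposition 1.** *Let $q\in\Gamma$ and $\rho=\varphi(0)/\varphi(q)$. On every dataset, $(w,b)$ is a model at $\rho^2\lambda$ if and only if $(w,b+q)$ is a model at $\lambda$.*

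**Proof.** We have $R_\lambda(w,b+q)=\rho^{-1}R_{\rho^2\lambda}(w,b)$. ∎

Our constructions use a standard perturbation argument, which we state in the form needed.

**Proposition 2.** *Let $k$ range over a compact metric space. All functions below are jointly continuous, and error terms are uniform on compact sets as $\eta\downarrow0$. Let $U_k(x)$ be convex and coercive in $x$.*

*(i) Let $C^\eta_k(x)=U_k(x)+o(1)$ be convex. Let $O$ be an open set containing all pairs $(k,x)$ such that $x$ minimizes $U_k$. For small $\eta$, every $C^\eta_k$ is coercive and its minimizers $x$ satisfy $(k,x)\in O$.*

*(ii) Let $C^\eta_k(x,v)=U_k(x)+\eta W_k(x,v)+o(\eta)$ be convex, where $W_k(x,\cdot)$ is convex, and coercive when $x$ minimizes $U_k$. The same conclusion holds for any open set containing all triples $(k,x,v)$ such that $x$ minimizes $U_k$ and $v$ minimizes $W_k(x,\cdot)$.*

**Proof.** We prove (ii), since (i) is the same argument without $v$. A coercive convex function is larger on some sphere than at its center, and this persists for nearby parameters. By compactness, the triples in the statement therefore have $(x,v)$ in the interior of one product $D$ of closed balls.

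Minimize $C^\eta_k$ over $D$, and consider a limit point $(k,x,v)$ of such minimizers as $\eta\to0$. Varying the first variable shows that $x$ minimizes $U_k$. Varying the second and dividing by $\eta$ shows that $v$ minimizes $W_k(x,\cdot)$. So for small $\eta$, all constrained minimizers lie in $O$ and in the interior of $D$. By convexity, they are exactly the global minimizers. ∎

We also need the problem with no features. Let $B(\lambda)$ be the set of minimizers of $\varphi(b)+\lambda\varphi(-b)$, for $\lambda>0$.

**Proposition 3.** *If $\lambda<\lambda'$, then $\max B(\lambda')\le\min B(\lambda)$. Moreover $B(1/\lambda)=-B(\lambda)$, $\min B(\lambda)\ge-z_0$, and $\max B(\lambda)\to-z_0$ as $\lambda\to\infty$.*

**Proof.** The symmetry is immediate. The objective is strictly decreasing for $b\le-z_0$, which gives the lower bound.

For $b\in B(\lambda)$ and $b'\in B(\lambda')$, adding the two optimality inequalities gives $\varphi(-b')\le\varphi(-b)$. As $\varphi(-b)$ is strictly increasing for $b\ge-z_0$, we get $b'\le b$.

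Finally, let $-z_0<b_0<b_1$. For large $\lambda$ the objective is smaller at $b_0$ than at $b_1$, so all its minimizers are below $b_1$. ∎

### 2.3 Characterization of the reachable paths

We now show that Proposition 1 is the only obstruction. The idea is that reachable functions form a vector space that is stable under multiplication by many functions. We smooth a nonlinearity and differentiate it to produce products. This device comes from approximation theory (de Leeuw and Katznelson, 1963; Leshno et al., 1993).

Let $\mathcal A$ be the set of $s\in C(J)$ with the following property: for every $\varepsilon>0$, there are a dataset, of any dimension, and a point at which all models have a score within $\varepsilon$ of $s(\lambda)$.

**Step 1: combining datasets**

Given datasets in $\mathbb R^{n_1},\dots,\mathbb R^{n_k}$, place them in affinely independent affine subspaces of a space of dimension $\sum_i n_i+k-1$. An affine function on this space amounts to a free choice of one affine function on each piece. The risk is the sum of the $k$ risks, so the pieces are fitted independently.

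Finitely many elements of $\mathcal A$ can thus be approximated on one dataset. Affine combinations of points give affine combinations of scores, so $\mathcal A$ is a closed affine subspace of $C(J)$. Let $\mathcal V=\mathcal A-\mathcal A$ be its direction. A difference of two scores depends only on the slope. By Proposition 1, every element of $\mathcal V$ is invariant.

**Step 2: two initial functions**

Choose any $b(\lambda)\in B(\lambda)$, and define for $\lambda>0$

$$s(\lambda)=\frac1{2T}\int_{-T}^{T}b(\lambda e^r)\,dr,\qquad u(\lambda)=s(\lambda)-s(2\lambda).$$

The dataset with no features and class masses $1$ and $e^r$ has $B(\lambda e^r)$ as its set of models. Since $B$ is monotone, the Riemann sums for $s$ converge uniformly on compact sets, whichever minimizers are chosen. By Step 1, both $s$ and $s(2\,\cdot)$ belong to $\mathcal A$, and $u\in\mathcal V$.

By Proposition 3, $b$ is positive near $0$ and negative near $\infty$. We fix $T$ so large that $b(\lambda e^T)<0<b(\lambda e^{-T})$ on an open interval containing $J$ and $2J$. Then $s$ is non-increasing everywhere and strictly decreasing on this interval. In particular, $u>0$ on $J$.

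**Step 3: adding one feature**

Consider the functions of $(\lambda,v)\in J\times\mathbb R$ of the form

$$\varphi(s_j(\lambda)+z_jv)\quad\text{or}\quad\lambda\varphi(-s_j(\lambda)-z_jv),\qquad s_j\in\mathcal A,\ z_j\in\mathbb R.$$

Let $W_\lambda(v)$ be a locally uniform limit of positive combinations of such functions, and suppose that it has a unique minimizer $v(\lambda)$ for each $\lambda$. This minimizer is continuous in $\lambda$. We claim that $v\in\mathcal V$.

By Proposition 2(i), some finite combination, with coefficients $m_j$, has all its minimizers within $\varepsilon$ of $v(\lambda)$. This remains true under sufficiently small errors in the $s_j(\lambda)$. Take a dataset whose scores at points $x_j$ approximate the $s_j$ this well, and whose score at a point $x_0$ is within $\varepsilon$ of $s$.

Append a feature equal to zero on this dataset. Then add the examples $(x_j,z_j)$, with the appropriate labels and masses $\eta m_j$. By Proposition 2(ii), for small $\eta$ the score at $(x_0,1)$ is within $2\varepsilon$ of $s+v$. Hence $s+v\in\mathcal A$, which proves the claim.

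**Step 4: multipliers of $\mathcal V$**

For a smooth, compactly supported $\chi\ge0$, define

$$\Phi^+_\chi(\lambda,v)=\int\chi(r)\,\varphi(s+ru+v)\,dr,\qquad
\Phi^-_\chi(\lambda,v)=\lambda\int\chi(r)\,\varphi(-s-ru-v)\,dr,$$

where $s$ and $u$ are evaluated at $\lambda$. Since $s+ru\in\mathcal A$, these are limits of the combinations allowed in Step 3. The substitution $r\mapsto r-v/u$ shows that they are smooth in $v$, with jointly continuous derivatives. In particular,

$$\partial_v^2\Phi_\chi^+(\lambda,0)=u^{-2}\int\chi''(r)\,\varphi(s+ru)\,dr,\tag{1}$$

and similarly for $\Phi^-_\chi$.

The loss is not affine. Taking $\chi_0$ positive on a large interval, we can therefore fix $\Phi_0=\Phi^+_{\chi_0}$ such that $H(\lambda)=\partial_v^2\Phi_0(\lambda,0)>0$ on $J$.

Let $\Phi$ be any $\Phi^\pm_\chi$, and let $p\in\mathcal V$. For small $c>0$, consider

$$W_\lambda(v)=\Phi_0(\lambda,v)+\Phi_0(\lambda,-v)+c\,\Phi(\lambda,p(\lambda)+v).$$

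At $c=0$, the unique minimizer is $0$, and the second derivative there is $2H>0$. By Proposition 2(i) and the first-order condition, for small $c$ the minimizer is unique and equals

$$-c\,\frac{\partial_v\Phi(\lambda,p(\lambda))}{2H(\lambda)}+o(c),$$

uniformly on $J$. Step 3 applies because $s+p+ru\in\mathcal A$. As $\mathcal V$ is a closed vector space, $\partial_v\Phi(\cdot,p)/H\in\mathcal V$. Replacing $p$ by $hp$ and differentiating at $h=0$ gives $p\,\partial_v^2\Phi(\cdot,0)/H\in\mathcal V$.

Thus every function $\partial_v^2\Phi^\pm_\chi(\cdot,0)/H$ belongs to

$$\mathcal M=\{m\in C(J):m\mathcal V\subset\mathcal V\},$$

which is a closed algebra containing the constants.

**Step 5: the multipliers separate the weights**

Suppose that no element of $\mathcal M$ separates $\lambda_1$ from $\lambda_2$. Write $s_i=s(\lambda_i)$ and $u_i=u(\lambda_i)$. By (1), there is a constant $C_+>0$ such that

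$$r\mapsto\varphi(s_1+ru_1)-C_+\varphi(s_2+ru_2)$$

integrates to zero against every $\chi''$. This function is therefore affine. It tends to $0$ at $+\infty$, so it vanishes. The negative class gives a second identity in the same way, so for all $r$,

$$\varphi(\pm(s_1+ru_1))=C_\pm\,\varphi(\pm(s_2+ru_2)).\tag{2}$$

Suppose that $u_1\ne u_2$. Then $s_1+ru_1=s_2+ru_2$ for some $r$. Choose the sign in (2) for which the common argument $z$ is non-positive. Since $\varphi(z)>0$, the corresponding constant is $1$, and $\varphi(z+hu_1)=\varphi(z+hu_2)$ for all $h$. Iterating this identity toward $z$ shows that $\varphi$ is constant, a contradiction.

Hence $u_1=u_2$, and (2) says that $q=s_1-s_2\in\Gamma$. With $\rho=\varphi(0)/\varphi(q)$, Proposition 1 gives $B(\rho^2\lambda)=B(\lambda)-q$. Therefore

$$s(\rho^2\lambda_1)=s_1-q=s(\lambda_2).$$

By the monotonicity in Step 2, $\lambda_2/\lambda_1=\rho^2\in\Lambda$.

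By the Stone–Weierstrass theorem, $\mathcal M$ contains every continuous function that is constant on the classes of points that $\mathcal M$ does not separate. So it contains every continuous invariant function. If $p$ is such a function, then so is $p/u$, and $p=(p/u)\,u\in\mathcal V$.

We have shown that $\mathcal V$ is exactly the space of continuous invariant functions. This leads to our main result.

**Proposition 4.** *Let $\varphi$ be any loss, $S$ a dataset in $\mathbb R^d$ containing both classes, and $p:J\to\mathbb R^d$ a continuous path. The following are equivalent.*

*(a) The path $p$ is invariant.*

*(b) For every $\varepsilon>0$, one can append features that vanish on $S$, and add examples of total mass at most $\varepsilon$, so that for some constant $\delta>0$ all models satisfy*
$$\|\delta^{-1}(w_1,\dots,w_d)-p(\lambda)\|<\varepsilon.$$

**Proof.** Proposition 1 gives (b)⇒(a).

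Assume (a). Combine $d+1$ datasets that approximate $s,s+p_1,\dots,s+p_d$ at points $x_0,\dots,x_d$. This gives a dataset $G$ in some $\mathbb R^n$. The points lie in different pieces, so the matrix $E$ with columns $x_i-x_0$ is injective. With accurate enough approximations, all models of $G$ satisfy $\|E^\top w-p(\lambda)\|<\varepsilon$. Scale the masses of $G$ to a total of $\varepsilon$, which does not change its models.

In $\mathbb R^{n+1}$, place each $z\in G$ at $(z,0)$ and each $x\in S$ at $(\delta Ex,1)$. For $\delta=0$, the risk splits into the risk of $G$ and an independent problem with no features. By Proposition 2(i), the inequality above still holds for small $\delta>0$.

The score of the image of $x$ is $\delta\langle E^\top w,x\rangle$ plus a constant. An affine change of coordinates, which does not affect fitted scores, turns the embedding of $S$ into $x\mapsto(x,0)$. ∎

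The factor $\delta$ has no effect on how the examples are ranked. Thus, for the usual losses other than the exponential one, the rankings learned at different weights need not be related at all.

## 3 Geometric Interpretation

Proposition 4 uses extra features. In this section we fix the dimension, and find that exactly one geometric constraint appears.

### 3.1 Unreachable directions

**Proposition 5.** *Let $\varphi$ be a Lipschitz loss, $d\ge2$, and $v$ a continuous map from $J$ to the unit sphere of $\mathbb R^d$. The following are equivalent.*

*(a) The set $v(J)$ lies in a closed hemisphere.*

*(b) For every $\varepsilon>0$, there is a dataset in $\mathbb R^d$ on which all models satisfy $w\ne0$ and $\big\|w/\|w\|-v(\lambda)\big\|<\varepsilon$.*

*Under (a), such a dataset can be obtained by adding an arbitrarily small mass to any dataset $S$ in $\mathbb R^d$ that contains both classes and has $N/P$ above a threshold depending only on $\varphi,J,v,\varepsilon$.*

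The construction places positive examples at geometrically increasing distances. As $\|w\|$ grows they stop pulling on the model, one after another. The class weight decides how many of them still pull, and their sum gives the direction.

**Proof.** *(b)⇒(a).* Let $\mu_\pm$ be the class means, and $s_\pm$ their scores under a model. If $s_+\le s_-$, Jensen's inequality gives

$$R_\lambda(w,b)\ge P\varphi(s_+)+\lambda N\varphi(-s_-)\ge R_\lambda(0,s_+).$$

Then some model has zero slope, which (b) excludes. Hence $\langle w,\mu_+-\mu_-\rangle>0$ for all models. As $\varepsilon\to0$, any limit point $a$ of the normalized vectors $\mu_+-\mu_-$ satisfies $\langle a,v(\lambda)\rangle\ge0$ on $J$.

*(a)⇒(b): reduction.* Let $K$ be the compact set of pairs $(\lambda,b)$ with $\lambda\in J$ and $b\in B(\lambda N/P)$. It suffices to find a dataset $G$ such that, for $(\lambda,b)\in K$, its risk $R^G_\lambda(\cdot,b)$ is coercive and all its minimizers $u$ are non-zero with direction close to $v(\lambda)$.

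Indeed, add $G$ to $S$ with its masses multiplied by $\eta$ and its points by $\eta^{-2}$. With $w=\eta^2u$, the total risk is

$$P\varphi(b)+\lambda N\varphi(-b)+\eta R^G_\lambda(u,b)+O(\eta^2),$$

and Proposition 2(ii) applies.

After a small perturbation and a rotation, $v$ is the direction of $(1,p(\lambda))$ for a polynomial map $p$. Multiplying the last $d-1$ coordinates of the points of $G$ by $\kappa$ divides those of $u$ by $\kappa$. So it is enough to reach, to arbitrary accuracy, the direction of $(1,\kappa p)$ for one small $\kappa>0$. We now call this direction $v$.

Set $\omega=1+\max J$ and $\gamma(r)=r\,v(r)$ for $r\in[0,\omega]$. We take $\kappa$ so small that $\|\gamma'-e_1\|\le1/4$, where $e_1$ is the first basis vector. For $\Delta=\omega/n$, let

$$a_j=\gamma(j\Delta)-\gamma((j-1)\Delta),\qquad j=1,\dots,n.$$

Then $\|a_j-\Delta e_1\|\le\Delta/4$. Every non-negative combination $u\neq0$ of the $a_j$ makes an angle below $15^\circ$ with $e_1$, and therefore

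$$\tfrac12\Delta\|u\|\le\langle u,a_j\rangle\le2\Delta\|u\|\quad\text{for all }j.\tag{3}$$

*Choice of scales.* Let $g$ be minus the right derivative of $\varphi$, and let $g_0=\lim_{z\downarrow-z_0}g(z)\in(0,\infty)$. Fix $0<\xi<1/\omega$. Choose $b_1>-z_0$ and $h_->0$ with $g(b_1+h_-)\ge(1-\xi)g_0$.

By Proposition 3, for large $N/P$ we have $-z_0\le b\le b_1$ on $K$. Since $K$ is bounded and $g(+\infty)=0$, there is $h_+>h_-$ with the following property. For $(\lambda,b)\in K$, $h>0$ and $\theta\in-\partial\varphi(b+h)/g_0$,

$$0\le\theta\le1,\qquad\theta\ge1-\xi\ \text{ if }h\le h_-,\qquad\theta\le\xi\ \text{ if }h\ge h_+.\tag{4}$$

Put $L=4h_+/h_-$ and consider the coercive function

$$Q(u)=\lambda g_0\|u\|+\sum_{j=1}^nL^{-j}\varphi\big(b+L^j\langle u,a_j\rangle\big).$$

*Minimizers of $Q$.* We have $\omega v(\omega)=\sum_ja_j$. By (3), the derivative of $Q$ at $0$ in the direction $v(\omega)$ is $\lambda g_0-g(b)\omega$, which is negative. So any minimizer $u$ is non-zero and satisfies

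$$\lambda\frac u{\|u\|}=\sum_j\theta_ja_j,\qquad\theta_j\in-\partial\varphi(b+h_j)/g_0,\qquad h_j=L^j\langle u,a_j\rangle.$$

The $\theta_j$ are non-negative, so (3) gives $h_j>0$ and $h_{j+1}/h_j\ge h_+/h_-$. Let $k$ be the number of indices with $h_j\le h_-$. By (4), $\theta_j\ge1-\xi$ for $j\le k$ and $\theta_j\le\xi$ for $j\ge k+2$. Hence

$$\big\|\lambda u/\|u\|-\gamma(k\Delta)\big\|\le\delta:=2\Delta+2\omega\xi.$$

Taking norms gives $|\lambda-k\Delta|\le\delta$. As $\gamma$ is 2-Lipschitz,

$$\big\|u/\|u\|-v(\lambda)\big\|\le3\delta/\min J.$$

This is as small as we wish when $\Delta$ and $\xi$ are small.

*Realizing $Q$ by examples.* The sum in $Q$ is the loss of positives at $L^ja_j$ with masses $L^{-j}$. A negative at $Ra$ with mass $m/R$ has a weighted loss that converges locally uniformly to $\lambda m\,g(-\infty)\langle u,a\rangle_+$ as $R\to\infty$. The norm $\|u\|$ is a multiple of the average of $\langle u,a\rangle_+$ over unit vectors $a$. So finitely many negatives approximate the term $\lambda g_0\|u\|$, and Proposition 2(i) provides $G$. ∎

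### 3.2 Curves in the $(t,F)$ plane

When there are no false positives, a recall $r$ gives the F-measure

$$\pi(r)=\frac{(1+\beta^2)r}{\beta^2+r}.$$

The map $\pi$ is a homeomorphism of $[0,1]$.

**Corollary 1.** *Let $\varphi$ be any loss and $f:J\to[0,1]$ a continuous function. Then $f$ is invariant if and only if, for every $\varepsilon>0$, there is a dataset on which all models satisfy $|F^T-f(\lambda)|<\varepsilon$. The dataset can be chosen so that some linear classifier has F-measure above $1-\varepsilon$. For Lipschitz losses, two features suffice.*

**Proof.** Invariance is necessary by Proposition 1.

Conversely, let $r=\pi^{-1}\circ f$. Let $S$ consist of a negative of mass $N$ at the origin of $\mathbb R^2$ and positives of mass $1/n$ at $(-i/n,1)$, for $1\le i\le n$. Apply Proposition 4, or Proposition 5 in the Lipschitz case, to the path $(1,r(\lambda))$.

A slope close enough to this direction ranks a fraction of these positives within $2/n$ of $r(\lambda)$ above the origin. Thresholds that accept the origin have F-measure $O(1/N)$. So $F^T$ tends uniformly to $\pi(r)=f$ as $n,N\to\infty$ and the added mass tends to $0$. Thresholding the second coordinate at $1/2$ classifies $S$ perfectly. ∎

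Consequently, for every loss other than the exponential one, an arbitrarily small change of weight can raise the best thresholded F-measure from almost $0$ to almost $1$. The advantage of retraining observed by Bascol et al. (2019) can be as large as the range of the F-measure allows.

## 4 Logistic Regression and SVM

We now keep the learned intercept, and study the two learners used by Bascol et al. (2019).

### 4.1 Datasets with a prescribed curve

**Proposition 6.** *Let $f:J\to[0,1]$ be continuous and $\varepsilon>0$. For the logistic loss in dimension $1$, and for the hinge loss in dimension $2$, there is a dataset on which all models satisfy $|F-f(\lambda)|<\varepsilon$, while some linear classifier has F-measure above $1-\varepsilon$.*

**Proof.** Let $p=2\pi^{-1}\circ f-1$ and $x_i=(2i-1-n)/n$ for $1\le i\le n$. Both constructions contain:

- a main negative of mass $N$, with $\lambda N\ge3$ on $J$;
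- $n$ main positives of mass $1/n$, linearly separable from it;
- other examples of arbitrarily small total mass.

We arrange that the main negative is rejected, and that the $i$-th main positive is accepted exactly when $x_i$ lies below a cutoff uniformly close to $p(\lambda)$. For large $n$, the recall is then close to $(1+p)/2$, which proves the result.

*Logistic loss.* Write the score as $\alpha-ux$ and let $\sigma$ be the sigmoid. Place:

- the main negative at $1$;
- the main positives at $\eta x_i$;
- positives at points $z_j\in(-1,1)$ with masses $\eta c_j/(1-z_j)$, where the $z_j$ and $c_j>0$ are chosen below;
- one positive at $R$ with mass $\mu/R$, where $\mu=\frac12+\frac\eta2\sum_jc_j$.

As $R\to\infty$, the loss of the last example converges locally uniformly to $\mu u_+$. By Proposition 2(i), we may work with this limit and choose $R$ last.

For $\eta=0$, the objective is $\varphi(\alpha)+u_+/2+\lambda N\varphi(u-\alpha)$. Its unique minimizer is

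$$\alpha=0,\qquad u=u_0(\lambda)=\log(2\lambda N-1)>0.$$

So the minimizers converge uniformly to $(0,u_0)$ as $\eta\to0$. Applying $\partial_\alpha+\partial_u$ to the objective eliminates the negative example and gives

$$\mu=\frac1n\sum_i(1-\eta x_i)\,\sigma(\eta ux_i-\alpha)+\eta\sum_jc_j\,\sigma(uz_j-\alpha).$$

The first term on the right is $\sigma(-\alpha)+O(\eta^2)$, because $\sum_ix_i=0$. Using $2\sigma(z)=1+\tanh(z/2)$, we obtain

$$\tanh(\alpha/2)=\eta\sum_jc_j\tanh(u_0z_j/2)+o(\eta).$$

The $i$-th main positive is accepted when $x_i$ is below

$$\frac\alpha{\eta u}=\frac2{u_0}\sum_jc_j\tanh(u_0z_j/2)+o(1).\tag{5}$$

Since $\tanh$ is odd, the possible leading terms in (5) form a vector space. Suppose that a signed measure $\nu$ on $J$ annihilates this space. All odd Taylor coefficients of $\tanh$ are non-zero, so expanding at $z=0$ gives $\int u_0^{2k}\,d\nu=0$ for every $k\ge0$. As $u_0^2$ is injective on $J$, we get $\nu=0$. The space is therefore dense in $C(J)$, and we choose the $c_j,z_j$ to approximate $p$.

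*Hinge loss.* We first build an auxiliary dataset $G$, with the intercept fixed at $-1$. A negative of unit mass at $(1,0)$ then contributes $\lambda(w_1)_+$, and a positive at $z$ contributes $(2-\langle w,z\rangle)_+$.

By rescaling, positives provide $(\theta-\langle w,a\rangle)_+$ for every $a$ and every $\theta>0$. On a bounded set, large values of $\theta$ provide all linear functions, up to constants. Using both $a$ and $-a$ provides a kink at any non-zero value of $\langle w,a\rangle$. By piecewise linear interpolation, positives thus approximate every convex function of a linear form, locally uniformly and up to a constant.

We may assume that $p$ is smooth. Fix $M>\max J$ and a smooth, compactly supported $\Psi$ with $\Psi'(M-\lambda)=p(\lambda)$ on $J$. Writing $v=w_2-1$, consider

$$\tfrac14(w_1+v-M)^2+\Big[\tfrac14(w_1-v-M)^2+\eta\Psi(w_1-v)\Big]+\lambda(w_1)_+ .$$

For small $\eta$ the bracket is a convex function of $w_1-w_2$, so this objective can be approximated as above. Its minimizer $(w_1,v)$ tends to $(M-\lambda,0)$ as $\eta\to0$. The first-order condition in $v$ reads

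$$v=\eta\Psi'(w_1-v)=\eta p(\lambda)+o(\eta).$$

We fix a small $\eta\le1/4$. Proposition 2(i) gives a dataset $G$ for which all minimizers of $R^G_\lambda(\cdot,-1)$ have $(w_2-1)/\eta$ close to $p(\lambda)$, and in particular $0\le w_2\le3/2$. We scale down the masses of $G$, so that they are small and its risk is $\frac12$-Lipschitz in $b$.

Now add the main negative at the origin and the main positives at $(0,\zeta_i)$, with $\zeta_i=1/(1+\eta x_i)$. Let $\bar\zeta$ be the mean of the $\zeta_i$, and add a positive at $(0,-R)$ with mass $\bar\zeta/R$, for large $R$. These positives have mean zero and total mass $P'\in[1,2]$. Using $(1-z)_+\ge1-z$, the risk of the examples just added is at least

$$P'(1-b)+\lambda N(1+b)_+\ge2P'+|1+b|.$$

It equals $2P'$ when $b=-1$ and $0\le w_2\le3/2$, since all their positives then have a score of at most $1$.

The total risk is therefore at least $2P'+\frac12|1+b|+R^G_\lambda(w,-1)$, with equality at those points. So the models are exactly the pairs $(w,-1)$ where $w$ minimizes $R_\lambda^G(\cdot,-1)$. They reject the origin, and accept the $i$-th main positive when $x_i<(w_2-1)/\eta$. ∎

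### 4.2 Regularization and sampling

Each construction above confines the models to an open set on which the conclusion holds. By Proposition 2(i), it survives small changes of the masses and a small penalty on $\|w\|^2+b^2$.

We may thus take rational masses and replicate the examples to obtain an ordinary unweighted sample. With enough replication, the conclusions hold for

$$\tfrac12(\|w\|^2+b^2)+C\,(1+\beta^2-t)\,R_\lambda(w,b),$$

simultaneously for all $C\ge2^{-6}$. This includes the range of $C$ used by Bascol et al. (2019).

The conclusions also hold, with probability tending to one, for large i.i.d. samples drawn from the normalized masses. The training, validation and test sets then all display the prescribed curve.

### 4.3 Consequences for cones and for search

For comparison, an exact minimizer of the weighted 0/1 error always has a unimodal curve. It maximizes $D(F-t)$, where $D$ is the denominator of the F-measure. Let $(D,F)$ and $(D',F')$ be its outputs at $t<t'$, and let $F^\star$ be the optimal F-measure. Adding the two optimality inequalities gives $D\ge D'$.

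- If $t'\le F^\star$, then $F'\ge t'$ and $D(F'-t')\ge D'(F'-t')\ge D(F-t')$, so $F'\ge F$.
- If $t\ge F^\star$, then $F'\le t$ and $D(F-t)\ge D'(F'-t)\ge D(F'-t)$, so $F\ge F'$.

Proposition 6 shows that no such shape survives for logistic regression or the SVM. Any finite set of points in $J\times[0,1]$ with distinct abscissas is matched, to arbitrary accuracy, on some dataset.

This does not contradict bounds that use the true $\varepsilon_1$. On our datasets, $\varepsilon_1$ is close to $(1+\beta^2-t)P(1-r)$, where $r$ is the prescribed recall and $P$ is expressed as a proportion. So $\varepsilon_1$ itself can follow an arbitrary curve, and it need not grow as the weights become extreme. Setting it to zero, as **CONE** does in practice, is an assumption on the data.

**Corollary 2.** *Consider a randomized wrapper around logistic regression or the SVM. It trains $k$ models at adaptively chosen weights in $J$, and sees only their recall, false positive rate and F-measure, rounded to a fixed number of decimals. For every integer $K\ge1$ and every $\varepsilon>0$, there is a dataset on which:*

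- *a regular grid of $2K+1$ weights finds $F>1-\varepsilon$;*
- *the wrapper finds $F>\varepsilon$ with probability at most $k/K$.*

**Proof.** Split $J$ into $K$ equal intervals. Let $f_i$ be continuous with values in $[0,1]$, equal to $1$ on the middle half of the $i$-th interval and to $0$ outside its interior. Apply the construction of Proposition 6 to each $f_i$. We take it so accurate that all three observations round to $0$ wherever $f_i=0$. The grid meets every middle half.

Fix the random seed and run the wrapper with all answers equal to $0$. Its queries meet the interiors of at most $k$ intervals. On the datasets of the other intervals, its actual run is the same, and it fails. Averaging over the seed and over $i$ gives the bound. ∎

## 5 Conclusion

We have determined what class weighting can do to a convex linear learner. When extra features are allowed, the only constraint on the path of slopes comes from an exact shift symmetry of the loss. In fixed dimension, the only constraint for a Lipschitz loss is that the normal vector stays in a hemisphere. For logistic regression and the SVM, the curve in the $(t,F)$ plane is unconstrained with one and two features respectively.

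These are worst-case results. The datasets contain rare examples of high leverage, and we have not bounded their size. Two questions remain open: which paths are reachable in fixed dimension for non-Lipschitz losses such as the squared hinge, and which conditions on the data restore a unimodal curve.
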